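# A Phase Transition in the Age of Information of a Hyperledger Fabric Model with Symmetric Key Conflicts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Age of information (AoI) measures the freshness of the data that a monitoring network keeps in its ledger. Existing formulas for Hyperledger Fabric follow one key, although an update can also be invalidated by updates of the other keys it reads. We study a model with many keys on an undirected conflict graph, Poisson arrivals, independent Gamma consensus latencies of shape $\alpha$, and validation in order of completion. For $\alpha\le1$, the ledger forgets its initial state exponentially fast on every graph and at every load, and the AoI violation probability can be estimated to additive accuracy in polynomial time. For $\alpha>1$, the same holds at any fixed load below $1/(\alpha-1)$. On bipartite $d$-regular graphs with equal rates, no 4-cycles and $e^{o(d)}$ keys, the critical load as $d\to\infty$ is exactly $\alpha^\alpha/(\alpha-1)^{\alpha+1}$. Up to this load the violation probability has a closed-form limit. Above it, an outage of constant length leaves half of the keys staler for a time exponential in $d$. Finally, for every $\alpha>1$ and unrestricted load, no polynomial-time algorithm estimates the violation probability within a fixed error below $1/2$, unless NP = RP.

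## I. Introduction

A monitoring network that records its measurements in a blockchain needs those records to be both authentic and recent. Recency is commonly measured by the age of information (AoI), the time since the stored measurement was generated [1]. In Hyperledger Fabric (HLF), the two requirements interact through the multi-version concurrency check (MVCC), which discards a transaction if a value it has read changes before it is validated.

The AoI in HLF has been studied in [2]–[4]. In [2], Kim, Lee, Park and Lee fit a Gamma distribution to the consensus latency and derive the probability that the AoI of a key exceeds a target. In [3], the analysis is extended to the average and peak AoI. In [4], the effects of the block size, the timeout and the update rate are measured. However, these works follow one key, whose updates conflict only with each other. A contract that checks a reading against nearby sensors reads several keys. A commit then invalidates the neighbors' transactions, which helps the neighbors' neighbors, and the effect can travel through the whole ledger.

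MVCC is a form of optimistic concurrency control [5]. Approximate performance models for such methods are surveyed in [6], and transaction failures in HLF are measured in [7]. If a transaction instead locked its neighborhood on arrival, the occupied keys would follow the hard-core model. Its phase transition on trees is described in [8], and the matching computational transition is proved in [9], [10]. However, that stationary law has product form and depends on the latency only through its mean. Under MVCC the first transaction to finish wins, and those results do not apply.

In this paper, we show that the Gamma shape $\alpha$, which appears in [2] as a fitted constant, determines the collective behavior of the ledger. For the model of Section III, with load $\kappa$, the contributions are as follows:

1. We prove exponential loss of memory on every conflict graph when $(\alpha-1)\kappa<1$. This covers all loads when $\alpha\le1$ (Theorem 1).
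2. We find the exact critical load on bipartite regular graphs of large degree without 4-cycles, with equal rates and subexponential size. Up to this load we obtain the limiting violation probability in closed form (Theorem 2).
3. We prove that estimating the violation probability at unrestricted load is NP-hard for every $\alpha>1$ (Theorem 3).

Thus, assuming NP $\ne$ RP, an efficient counterpart of the formula in [2] for all conflict graphs and loads exists if and only if $\alpha\le1$. All the shapes reported in [2] exceed 5.

Two ideas are adapted from elsewhere. Theorem 1 uses symmetry to balance the creation and destruction of discrepancies in a coupling, as Baccelli, Mathieu and Norros do for mutual service processes [11]; see also [12]. The last step of Theorem 3 is Selman's argument that choosing the satisfiable one of two formulas is as hard as satisfiability [13].

## II. HLF Transaction Flow with Several Keys

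In this section, we describe the parts of the transaction flow that the model retains. The keys are the $n$ vertices of a finite undirected graph $G$. We write $N(u)$ for the neighbors of key $u$, and $N[u]=N(u)\cup\{u\}$.

*1) Endorsing Phase:* On arrival, a transaction of key $u$ reads the versions of all keys in $N[u]$ and prepares a new value for $u$.

*2) Ordering Phase:* The transaction *completes* after its consensus latency. The open interval between its arrival and its completion is its *window*.

*3) Validation Phase:* At completion, the transaction *commits* if no key of $N[u]$ has committed during its window. Otherwise it is invalid and has no effect.

Note that validation is applied in order of completion. In [2], the update goes to the first packet that arrives after the previous update, whereas here a later packet may overtake it. The two models therefore differ even for one key.

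## III. Monitoring Network with Key Conflicts

### A. System Model

Packets for key $u$ reach the ledger after a constant transmission latency $Y$, as a Poisson process of rate $\rho_u>0$. As in [2], this rate is the generation rate times the successful transmission probability (STP). The arrival processes and all consensus latencies are independent, and each latency has density $\beta^\alpha x^{\alpha-1}e^{-\beta x}/\Gamma(\alpha)$. Correlations caused by shared blocks, and any dependence of the latency on the traffic, are not modeled.

The *load* is
$$\kappa=\frac1\beta\max_u\sum_{w\in N[u]}\rho_w .$$
Until Section V, we choose the time unit so that $\beta=1$. Let $f$ and $F$ be the density and distribution function of the latency. We will use
$$\int_0^\infty e^{-yx}f(x)\,dx=(1+y)^{-\alpha}.\tag{1}$$

The AoI $\Delta_u(t)$ is $Y$ plus the time since the arrival of the last committed transaction of $u$. Committed transactions of one key have disjoint windows. Hence $\Delta_u(t)\ge v$ if and only if no committed transaction of $u$ arrives and completes in $(t-v+Y,t]$.

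### B. Analysis of the Commit Process

By the displacement theorem, the pairs (completion time, latency) of key $u$ form a Poisson process of intensity $\rho_u\,dt\,f(x)\,dx$. We call them the *points* of $u$, and reveal them in order of completion.

The *clock* $A_u(t)$ is the time since the last commit in $N[u]$ strictly before $t$. A point $(t,x)$ of $u$ commits if and only if $x<A_u(t)$, apart from ties of probability zero. The commit intensity of $u$ is therefore
$$\lambda_u(t)=\rho_uF(A_u(t)).$$
An initial state is any vector of clocks independent of the later points. A ledger with no pending transactions corresponds to zero clocks.

With positive probability, a unit interval contains exactly one completion of each key, and their windows are disjoint and lie inside the interval. These transactions all commit whatever the past, and they determine all clocks at the end of the interval. Such events are independent over disjoint intervals. Hence the points on the whole time axis determine a unique process. This process is stationary, and every key commits infinitely often. The *AoI violation probability* is
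$$P_u(v)=\mathbb P[\Delta_u(0)\ge v]$$
in this stationary process.

We use three standard facts.

- **(F1) Time change [14].** Consider finitely many counting processes in one filtration, with no common jumps and with continuous compensators tending to infinity. Their integrated intensities from a given time up to their respective next jumps are independent $\mathrm{Exp}(1)$ variables, independent of the past.
- **(F2) DKW inequality [15].** The empirical distribution function of $d$ i.i.d. variables is uniformly within $\delta$ of the true one, except with probability at most $2e^{-2\delta^2d}$.
- **(F3)** A Poisson variable $Z$ satisfies $\mathbb P[Z\ge a]\le e^{2\mathbb E Z-a}$.

Fact (F1) applies to the commits of disjoint nonempty sets of keys, because every key commits infinitely often.

## IV. AoI Analysis

### A. Loss of Memory on Every Conflict Graph

Run two copies of the ledger from arbitrary initial states at time 0, using the same points. Let $Z(t)$ be the number of transactions that complete after time $t$ and commit in exactly one copy. Put $\rho_\Sigma=\sum_u\rho_u$.

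**Theorem 1.** *Suppose that $(\alpha-1)\kappa<1$. There are $C,\theta>0$, depending only on $\alpha$ and $\kappa$, such that on every conflict graph and for all $t\ge0$,*
$$\mathbb E Z(t)\le C\rho_\Sigma e^{-\theta t}.\tag{2}$$
*If $\alpha\le1$, one can take $C=\theta=1$ at every load. Consequently, from every initial state and for every key $u$ and target $v\geq0$,*
$$\big|\mathbb P[\Delta_u(t+v)\ge v]-P_u(v)\big|\le C\rho_\Sigma e^{-\theta t}.\tag{3}$$

*Proof.* We first find $K\ge0$, $\theta>0$ and a function $\psi$ on $(0,\infty)$ such that
$$\psi\ge f,\qquad \int_0^\infty\psi=1+K,\qquad \psi'\le-\theta\psi-K\kappa f.\tag{4}$$
For $\alpha\le1$, take $\psi=f$, $K=0$ and $\theta=1$. This works because $f'(x)=((\alpha-1)/x-1)f(x)\le-f(x)$.

For $\alpha>1$ and $0<\theta<1$, take
$$\psi(x)=(1-\theta)\int_0^\infty e^{\theta z}f(x+z)\,dz .$$
Since $f(x+z)\ge e^{-z}f(x)$, we have $\psi\ge f$. Moreover, $\psi'=-\theta\psi-(1-\theta)f$, and
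$$1+K=\frac{1-\theta}{\theta}\big((1-\theta)^{-\alpha}-1\big)\longrightarrow\alpha\qquad(\theta\to0).$$
Thus $K\kappa\le1-\theta$ for small $\theta$, and (4) holds.

Let $\Psi(x)=\int_0^x\psi$. At a given time, let $a_u\le b_u$ be the clocks of $u$ in the two copies, in increasing order. Define
$$p_u=\rho_uF(a_u),\qquad q_u=\rho_u\big(F(b_u)-F(a_u)\big),\qquad D_u=\rho_u\big(\Psi(b_u)-\Psi(a_u)\big),$$
and put $D=\sum_uD_u$. Key $u$ commits in both copies at rate $p_u$, and in exactly one copy at rate $q_u$. By (4), $q_u\le D_u\le(1+K)\rho_u$.

Between commits, all clocks grow at unit speed. Hence (4) gives
$$\frac{dD}{dt}=\sum_u\rho_u\int_{a_u}^{b_u}\psi'\le-\theta D-K\kappa\sum_uq_u.\tag{5}$$

A commit of $u$ in both copies sets $D_w$ to zero for every $w\in N[u]$. A commit of $u$ in one copy resets one clock of each such $w$, after which $D_w\le\rho_w\Psi(b_w)$. It therefore increases $D_w$ by at most $\rho_w\Psi(a_w)\le p_w+K\rho_w$. The drift of $D$ due to commits is thus at most
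$$\sum_u\sum_{w\in N[u]}\big(q_up_w+K\rho_wq_u-p_uq_w\big)\overset{(a)}{=}K\sum_uq_u\sum_{w\in N[u]}\rho_w\le K\kappa\sum_uq_u,\tag{6}$$
where $(a)$ holds because $w\in N[u]$ if and only if $u\in N[w]$.

The process $D$ is bounded, is absolutely continuous between jumps, and has a bounded jump rate. By (5) and (6), $e^{\theta t}D(t)$ is a supermartingale. Therefore
$$\mathbb EZ(t)=\int_t^\infty\mathbb E\sum_uq_u(s)\,ds\le\frac{1+K}{\theta}\,\rho_\Sigma e^{-\theta t},$$
which is (2). For (3), take the second copy to be stationary. When $Z(t)=0$, the event $\{\Delta_u(t+v)\ge v\}$ occurs in both copies or in neither. ∎

Theorem 1 gives an algorithm for fixed rational $\alpha$ and $Y$. Simulate the ledger, starting with no pending transactions, for time $v+\theta^{-1}\log(1+2C\rho_\Sigma/\varepsilon)$, and average $O(\varepsilon^{-2})$ independent runs. This estimates $P_u(v)$ within $\varepsilon$ with probability at least $2/3$, in time polynomial in $n$, $\rho_\Sigma$, $v$ and $1/\varepsilon$. Finite precision suffices, since only the order of the arrival, completion and observation times matters.

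### B. The Critical Load

We next examine what happens at higher loads. If the neighbors of each key committed as a Poisson process of rate $y$, then by (1) a neighborhood with load $\kappa$ would commit at rate
$$g(y)=\kappa(1+y)^{-\alpha}.$$
Let $y_*$ be the unique positive fixed point of $g$. For a fixed $\tau>0$, define
$$Q(y)=\exp\{-\tau(1+y)^{-\alpha}\},\qquad \kappa_c=\frac{\alpha^\alpha}{(\alpha-1)^{\alpha+1}},$$
with $\kappa_c=\infty$ for $\alpha\le1$. Note that $Q$ is increasing.

The map $g$ is the hard-core tree recursion of [8], [9], with the Gamma shape in place of the branching number. The following property is classical for integer $\alpha$. We include a proof for real $\alpha$.

**Lemma 1.** *If $\kappa\le\kappa_c$, there are no $0\le l<h$ with $g(l)=h$ and $g(h)=l$. If $\kappa>\kappa_c$, there are $0<l<y_*<h<\kappa$ and $\varepsilon>0$ with*
$$g(l)-\varepsilon\ge h,\qquad g(h)+\varepsilon\le l.\tag{7}$$

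*Proof.* Suppose that $g(l)=h>l=g(h)$, and write $(1+h)/(1+l)=e^{2z}$ with $z>0$. Then $h/l=e^{2\alpha z}$. Since $h/l>(1+h)/(1+l)$, we must have $\alpha>1$. Solving for $l$ and $h$ gives
$$\kappa=h(1+l)^\alpha=\frac{\sinh z\,\sinh^\alpha(\alpha z)}{\sinh^{\alpha+1}((\alpha-1)z)}.$$
The function $\chi(z)=\log(\sinh z/z)$ is convex and strictly increasing for $z>0$. Hence
$$\frac{\chi(z)+\alpha\chi(\alpha z)}{\alpha+1}\ge\chi\Big(\frac{1+\alpha^2}{1+\alpha}z\Big)>\chi((\alpha-1)z),$$
which says that $\kappa>\kappa_c$.

Conversely, if $\kappa>\kappa_c$, then $y_*>1/(\alpha-1)$, so $|g'(y_*)|=\alpha y_*/(1+y_*)>1$. Thus $g(g(l))<l$ for $l$ slightly below $y_*$. Take $h$ slightly below $g(l)$, and then take $\varepsilon$ small. ∎

We now justify the Poisson picture. Let $H$ be a $d$-regular graph without 4-cycles, in which every key has rate $\rho=\kappa/(d+1)$. For later use, we allow $H$ to be an induced subgraph of $G$, in which case $\kappa$ denotes the load of $H$ alone. Keys of $G$ not in $H$ are *outside* keys.

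The *pressure* on $u\in H$ is
$$\mu_u(t)=\sum_{w\in N_H(u)}\lambda_w(t)\in[0,\kappa].$$
Given a constant $T$, a key is *idle* at time $t$ if it has no completion in $[t-T,t)$. We say that the pressure on a set $S$ is at most $y$ on an interval $I$ if $\mu_u(s)\le y$ whenever $s\in I$ and $u\in S$ is idle at $s$. "At least $y$" is defined in the same way.

**Lemma 2.** *Given $\alpha,\kappa,\varepsilon>0$, there are $T\ge1$, $\delta\in(0,1)$ and $c>0$ with the following property. For large $d$ and each integer $k$, except with probability $|H|e^{-cd}$, the following hold for all $t\in[k,k+1]$, all $y\in[0,\kappa]$ and all $u\in H$ idle at $t$.*

*(a) If the pressure on $N_H(u)$ is at least $y$ on $[t-T,t-\delta]$, then $\mu_u(t)\le g(y)+\varepsilon$.*

*(b) If that pressure is at most $y$ on $[t-T,t-\delta]$, and at most $\delta d$ keys of $N_H(u)$ have an outside neighbor that commits in $[t-T,t]$, then $\mu_u(t)\ge g(y)-\varepsilon$.*

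*Proof.* Fix $u$. Since $H$ has no 4-cycle, the sets $N_H(w)\setminus\{u\}$, for $w\in N_H(u)$, are disjoint. The commits of the set indexed by $w$ have intensity $\mu_w-\lambda_u\in[\mu_w-\rho,\mu_w]$.

For each multiple $a$ of $\delta$ in $[k-T,k+1]$, let $\xi_w^a$ be the integral of this intensity from $a$ to the next commit of the set. By (F1), for fixed $a$ these are $d$ independent $\mathrm{Exp}(1)$ variables. By (F2), (F3) and a union bound, the following hold for all $u$ and $a$, except with probability $|H|e^{-cd}$:

- The empirical distribution function of the $\xi^a_w$ is within $\delta$ of the exponential one.
- At most $\delta d$ keys of $N_H(u)$ have a completion in $[k-2T,k+1]$.

Call the other keys of $N_H(u)$ *typical*. They are idle throughout $[t-T,t]$.

Let $\pi(x)$ be the fraction of $w\in N_H(u)$ with $A_w(t)>x$. Then
$$\mu_u(t)=(\kappa-\rho)\int_0^\infty f(x)\pi(x)\,dx.\tag{8}$$
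Fix $x\in[2\delta,T-\delta]$.

For (a), choose $a\in[t-x,t-x+\delta)$. If $w$ is typical and $A_w(t)>x$, then
$$\xi_w^a\ge(y-\rho)(t-\delta-a)\ge yx-2\kappa\delta-\rho T.$$
Hence $\pi(x)\le e^{-yx}+(2\kappa+2)\delta+\rho T$.

For (b), choose $a\in[t-x-\delta,t-x)$. For typical $w$, the integrated intensity over $(a,t]$ is at most $yx+\kappa\delta$. Neither $w$ nor $u$ commits in $(a,t)$. So $A_w(t)>x$ whenever $\xi_w^a>yx+\kappa\delta$ and no outside neighbor of $w$ commits in $[t-T,t]$. Hence $\pi(x)\ge e^{-yx}-(\kappa+3)\delta$.

By (1) and (8), the error in either conclusion is at most
$$\kappa\big[F(2\delta)+1-F(T-\delta)+(2\kappa+3)\delta+\rho T\big]+\rho.$$
This is below $\varepsilon$ if $T$ is large, $\delta$ is small, and then $d$ is large. ∎

The next lemma converts bounds on the pressure into bounds on the AoI.

**Lemma 3.** *Let $u\in H$, $v=Y+\tau/\rho$ and $J=(t-\tau/\rho,t]$, and let $d\to\infty$ with $T$ and $y$ fixed.*

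*(a) If, with probability $1-o(1)$, the pressure on $u$ is at least $y$ on $J$, then $\mathbb P[\Delta_u(t)\ge v]\ge Q(y)-o(1)$.*

*(b) If, with probability $1-o(1)$, it is at most $y$ on $J$ and no outside neighbor of $u$ commits in $J$, then $\mathbb P[\Delta_u(t)\ge v]\le Q(y)+o(1)$.*

*Proof.* Condition on all points of $u$. The other keys still have Poisson points, so their commit intensities remain $\lambda_w$. The number of completions of $u$ in $J$ is Poisson with mean $\tau$; let $x_1,x_2,\dots$ be their latencies. Since $\rho\to0$, with probability $1-o(1)$ their windows lie in $J$, are disjoint, and consist of times at which $u$ is idle. A violation then means that all these transactions are invalid.

Apply (F1) to the commits of $N_H(u)$, given the past at the start of the $i$th window. In case (a), with conditional probability at least $1-e^{-yx_i}$, either such a commit occurs in the window or the pressure bound fails there. In case (b), the conditional probability that such a commit occurs while the bound holds throughout the window is at most $1-e^{-yx_i}$. Multiply over successive windows and remove the conditioning. The result follows from
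$$\mathbb E\prod_i(1-e^{-yx_i})=\exp\Big\{-\tau\int_0^\infty e^{-yx}f(x)\,dx\Big\}=Q(y).\qquad∎$$

We now obtain the critical load.

**Theorem 2.** *Fix $\alpha,\kappa,\tau>0$. Let $G$ range over $d$-regular graphs with no 4-cycle and $e^{o(d)}$ keys, where $d\to\infty$. Let every key have rate $\rho=\kappa/(d+1)$, and put $v=Y+\tau/\rho$.*

*(i) If $\kappa\le\kappa_c$, then uniformly in $u$,*
$$P_u(v)\longrightarrow\exp\{-\tau(1+y_*)^{-\alpha}\},\qquad\text{where }\ y_*(1+y_*)^\alpha=\kappa.$$

*(ii) Let $\kappa>\kappa_c$, and let $G$ be bipartite with sides $V_0,V_1$. There are constants $l<y_*<h$ and $T_0,c>0$ with the following property. Start in the stationary state, and suppose that the transactions of $V_1$ completing in $[0,T_0]$ are lost. Then, uniformly for $T_0+\tau/\rho\le t\le e^{cd}$,*
$$\mathbb P[\Delta_u(t)\ge v]\le Q(l)+o(1)\quad(u\in V_0),$$
$$\mathbb P[\Delta_u(t)\ge v]\ge Q(h)-o(1)\quad(u\in V_1).$$

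*Proof.* Here $H=G$, so there are no outside keys.

(i) Put $l_0=0$, $h_0=\kappa$, and
$$l_{j+1}=\max\{0,g(h_j)-\varepsilon\},\qquad h_{j+1}=\min\{\kappa,g(l_j)+\varepsilon\}.$$
For $\varepsilon=0$, these sequences are monotone and their limits are exchanged by $g$. By Lemma 1, both limits equal $y_*$. Hence we can fix $j$, and then $\varepsilon>0$, so that $l_j$ and $h_j$ are as close to $y_*$ as we wish.

With probability $1-o(1)$, the conclusions of Lemma 2 hold throughout $[-\tau/\rho-jT,0]$, an interval of length $O(d)$. Applying them $j$ times shows that the pressure on $G$ lies between $l_j$ and $h_j$ on $[-\tau/\rho,0]$. Lemma 3 completes the proof.

(ii) Take $l,h,\varepsilon$ from (7), take $T,\delta$ from Lemma 2, and put $T_0=2T$. During the outage, we set $\lambda_w=0$ for $w\in V_1$. The only change in the proof of Lemma 2 is that (8) becomes an upper bound for $u\in V_0$. Part (a) therefore still holds on $V_0$, and part (b) on $V_1$.

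Suppose that the pressure on $V_0$ is at most $l$ on $[t_0,t_1]$, where $t_1\ge t_0+2T$. By Lemma 2(b) and (7), the pressure on $V_1$ is at least $h$ on $[t_0+T,t_1+\delta]$. By Lemma 2(a) and (7), it follows that
$$\text{the pressure on }V_0\text{ is at most }l\text{ on }[t_0,t_1+2\delta].\tag{9}$$

The outage makes the pressure on $V_0$ zero on $[0,2T]$. We can then repeat (9) for as long as the conclusions of Lemma 2 hold. By a union bound, for a smaller $c>0$ they hold up to time $e^{cd}$ with probability $1-o(1)$. Lemma 3 gives both inequalities. ∎

For prime $d$, a standard graph of this kind has as its sides two copies of $\mathbb F_d^2$, with
$$(a,b)\in V_0\text{ adjacent to }(a',b')\in V_1\iff b+b'=aa'.\tag{10}$$
It has $n=2d^2$ keys. When $\kappa>\kappa_c$, outages on the two different sides lead to violation probabilities that stay apart for time $e^{\Omega(\sqrt n)}$. Thus no bound of the form (3) can hold on all graphs above $\kappa_c$.

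### C. Hardness of the AoI Violation Probability

Slow convergence defeats direct simulation, but it does not exclude a formula or another algorithm. We now exclude these as well. In this subsection $\alpha>1$, and $C,c$ denote positive constants independent of $d$ and of the input formulas.

The construction attaches two Boolean formulas to the graph (10). A satisfiable formula occasionally suppresses one side of the graph, an unsatisfiable one almost never does, and the graph remembers the result.

Fix $0<\gamma<1/2$. Choose an integer $\tau$ with $Q(1)<1/2-\gamma$, and put $l=1$ and $h=2^{-\alpha-1}\kappa$. Then $g(l)=2h$ and $g(h)=O(\kappa^{1-\alpha})$. We can therefore fix an integer $\kappa\ge2$ and an $\varepsilon>0$ such that (7) holds and $Q(h)>1/2+\gamma$. Take $T,\delta$ from Lemma 2, and put $L=2T+1$.

Let $\varphi_0,\varphi_1$ be CNF formulas, each with at most $m$ variables and $m$ clauses. We may take $m$ larger than any given constant. Choose a prime $d\in[m^2,2m^2]$, and let $H$ be the graph (10). Put
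$$k_1=\lceil7\alpha\rceil+10,\qquad k_2=\lceil(k_1+1)(\alpha+1)\rceil+1.$$
Separately for $i=0,1$, add the following outside keys.

- Each key of $V_i$ is joined to $d^2$ *control keys* of its own.
- Each clause of $\varphi_i$ has a group of $d^{k_1}$ *clause keys*, joined to all control keys of $V_i$.
- Each of the two literals of each variable of $\varphi_i$ has a group of $d^{k_2}$ keys. This group is completely joined to the group of the opposite literal and to the groups of the clauses that contain the literal.

There are no other edges. Every key has rate $\rho=\kappa/(d+1)\in[1/d,1]$. The graph has size polynomial in $m$, and each literal group has total rate $R=\rho d^{k_2}$.

We first show that a literal group which gains a lead tends to keep it. Fix a literal group $U$ and a time origin. Call a transaction of $U$ *lone* if its window lies in $(0,L]$ and its key has no other completion in $(0,L]$. Let $B(t)$ be the time since the last lone completion before $t$, or $t+1/R$ if there is none.

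Until a neighbor of $U$ commits after the origin, every lone transaction commits. Hence:

$(*)$ A neighbor of $U$ whose clock is at most $1/R$ just after the origin has clock at most $B(t)$ at each time $t\le L$, up to and including the first commit by a neighbor of $U$.

**Lemma 4.** *We have $\mathbb EF(B(t))\le C(Rt^\alpha)^{-\alpha}$ for $1/R\le t\le L$, and $R\int_0^L\mathbb EF(B(t))\,dt\le C$.*

*Proof.* We use $F(x)\le x^\alpha$ for all $x$, and $F(x)\ge cx^\alpha$ for $x\le L$. Let $t\ge1/R$, so that $B(t)\le2t$. For $x\le2t$, each key of $U$ independently has a lone completion in $(t-x/4,t)$ with probability at least $e^{-L}\rho(x/4)F(t/2)$. Hence $\mathbb P[B(t)>x]\le e^{-cRt^\alpha x}$ for all $x\geq0$. Integrating against $f$ and using (1) gives the first bound.

With $t_*=R^{-1/(\alpha+1)}\ge1/R$, we then obtain
$$R\int_0^L\mathbb EF(B(t))\,dt\le Rt_*(2t_*)^\alpha+CR^{1-\alpha}\int_{t_*}^\infty t^{-\alpha^2}dt=2^\alpha+\frac{C}{\alpha^2-1}.\qquad∎$$

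**Lemma 5.** *If $\varphi_i$ is unsatisfiable, then a given interval $I$ of length $d^{-5}$ contains a commit of one of its clause keys, except with probability $e^{-cd}$.*

*Proof.* For each variable, consider the commits of its two literal groups in $I$. Call such a commit a *switch* if it is the first one, or if the previous one came from the other group.

Take a switch by a group $U$ as the time origin. It resets all clocks of the opposite group. Given $B$, the number of points $(t,x)$ of the opposite group with $0<t\le L$ and $x<B(t)$ is Poisson with mean $R\int_0^LF(B(t))\,dt$. By Jensen's inequality and Lemma 4, this number is zero with probability at least a constant $p>0$, whatever the past. In that case, by $(*)$, the variable does not switch again in $I$ before a clause key commits.

Applying this at successive switches, the probability that some variable switches more than $d$ times before any clause key commits in $I$ is at most $m(1-p)^d$. By (F3), the control keys of $V_i$ have more than $d$ completions in $I$ with probability at most $e^{2-d}$.

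Suppose that neither event occurs and that no clause key commits in $I$. The switches and control completions cut $I$ into at most $(m+1)d+1\le d^2$ pieces, so some piece has length at least $d^{-7}$. Inside it, at most one literal of each variable commits. Extend the committing literals to a truth assignment. Some clause is false under this assignment, so none of its literal groups commits inside the piece.

The clocks of that clause's group therefore grow throughout the piece. The integrated intensity of the clause keys over $I$ is then at least
$$\rho d^{k_1}\int_0^{d^{-7}}F(x)\,dx\ge c\,d^{\,k_1-1-7(\alpha+1)}\ge d.$$
By (F1), this happens without a commit with probability at most $e^{-d}$. ∎

**Lemma 6.** *If $\varphi_i$ is satisfiable, there is an event of probability at least $e^{-Cm\log d}$ on which none of its clause keys commits in $(0,L]$, whatever the state at time 0. The event depends only on the points of its literal and clause keys that complete after time 0.*

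*Proof.* Fix a satisfying assignment, and put $\eta=d^{-(k_1+1)}$. The clause keys have total rate at most $1/\eta$, and $R\ge\eta^{-(\alpha+1)}$. We first require the following:

- No false literal group has a completion in $(0,1/R]$.
- Every true literal group has a window inside $(0,1/R]$.
- No clause key has a completion in $(0,1/R+\eta]$.

These requirements have joint probability at least $e^{-2}(cR^{-\alpha})^m$. Under them, the required transaction of each true group either commits or is invalidated by a commit of its own key. So every true group commits in $(0,1/R]$. At time $1/R$, all false literal keys and all clause keys therefore have clocks at most $1/R$.

Move the origin to $1/R$, and define $B$ for each true group. Associate each false group with its opposite, and each clause group with one true literal of the clause. Call a point $(t,x)$ of such a group *dangerous* if $x<B(t)$ for the associated true group. Here $0<t\le L$ for false groups, and $\eta<t\le L$ for clause groups. By Lemma 4, the expected number of dangerous points is at most
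$$Cm+C\eta^{-1}(R\eta^\alpha)^{-\alpha}\le Cm+C\eta^{\alpha-1}\le C(m+1).$$

Given the points of the true groups, this number is Poisson. By Jensen's inequality, it is zero with probability at least $e^{-C(m+1)}$, independently of the earlier requirements. By $(*)$, the first commit of a false group or a clause group within time $L$ of the new origin would be dangerous. Hence there is no such commit. Since $\log R=O(\log d)$, the lemma follows. ∎

**Theorem 3.** *Fix $\alpha>1$, $0<\gamma<1/2$ and a rational $Y\ge0$. Suppose that a randomized polynomial-time algorithm takes a conflict graph on $n$ keys, a common rate $\rho\in[1/n,1]$, a key $u$ and a target $v\le Y+n$, and returns $P_u(v)$ within additive error $\gamma$ with probability at least $2/3$. Then NP = RP.*

*Proof.* Consider the stationary process on the graph constructed above, with $v=Y+\tau/\rho$. Suppose that $\varphi_0$ is unsatisfiable and $\varphi_1$ is satisfiable. We show that
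$$P_u(v)<\tfrac12-\gamma\quad(u\in V_0),\qquad P_u(v)>\tfrac12+\gamma\quad(u\in V_1).\tag{11}$$

*Step 1: the control keys of $V_0$ rarely commit.* Divide time into intervals of length $d^{-5}$. By Lemma 5, over a period of length $O(d)$ each of these contains a commit of a clause key of $\varphi_0$, except with probability $e^{-cd}$. A control key of $V_0$ can then commit only a point with latency below $2d^{-5}$. Such points have total rate at most $\rho d^4F(2d^{-5})\le2\rho/d$.

Consequently, these keys make at most $\delta d$ commits in a given interval of bounded length, except with probability $e^{-cd}$. They make no commit in a given interval of length $\tau/\rho$ with probability $1-o(1)$.

*Step 2: low pressure on $V_0$ persists.* Let $\mathcal G_t$ be the event that the pressure on $V_0$ is at most $l$ on $[t-2T,t]$. The derivation of (9) uses Lemma 2(b) only for $u\in V_1$. The relevant outside keys are then the control keys of $V_0$, each of which has one neighbor in $H$. Step 1 supplies the required hypothesis, so repeating (9) gives
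$$\mathbb P[\mathcal G_0\setminus\mathcal G_L]\le e^{-cd}.\tag{12}$$

*Step 3: low pressure on $V_0$ can be created.* Fix $s\in(0,1)$ with $\kappa F(s)\le l$. The control keys of a single $u\in V_1$ have total rate $\rho d^2\ge d$. Hence, with probability $1-o(1)$, every interval $(js/2,(j+1)s/2)\subset(0,L]$ with integer $j$ contains a window of a control key of $u$, simultaneously for all $u\in V_1$.

Intersect this event with the independent event of Lemma 6 for $\varphi_1$. The transaction in such a window either commits, or is invalidated by its own key or by $u$. In each case, $N[u]$ has a commit in that interval. So all clocks of $V_1$ are at most $s$ on $[1,L]$, and $\mathcal G_L$ holds. Both events are independent of the past at time 0, so
$$\mathbb P[\mathcal G_L\setminus\mathcal G_0]\ge e^{-Cm\log d}\,\mathbb P[\mathcal G_0^c].\tag{13}$$

*Step 4: the stationary state.* By stationarity, the left sides of (12) and (13) are equal. Since $m\le\sqrt d$, we obtain $\mathbb P[\mathcal G_0^c]\le e^{-cd/2}$ for large $d$. By a union bound, the pressure on $V_0$ is at most $l$ on $[-\tau/\rho-T,0]$ with probability $1-o(1)$. By Step 1 and Lemma 2(b), the pressure on $V_1$ is at least $h$ on $[-\tau/\rho,0]$, also with probability $1-o(1)$. Lemma 3 and Step 1 now give (11). If the roles of the formulas are exchanged, so are those of the sides.

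*Step 5: the reduction.* Amplify the assumed algorithm by taking medians, and compare its estimate for one key of $V_0$ with $1/2$. By (11), this identifies the satisfiable formula with high probability whenever exactly one of the two is satisfiable.

Given a CNF formula, apply this procedure to the two restrictions of its first variable, keep the selected restriction, and repeat. If both restrictions are satisfiable, either choice preserves satisfiability. A satisfiable input thus yields a satisfying assignment with probability at least $2/3$. We accept only after checking the assignment. Hence SAT is in RP. ∎

For rational $\alpha\le1$, Section IV-A provides exactly the algorithm that Theorem 3 excludes for $\alpha>1$. Note that the load of the whole graph in the reduction grows polynomially with $d$.

## V. Numerical Results

In this section, we evaluate the thresholds for four of the latency fits in [2]. Table I lists them as total arrival rates into a closed neighborhood $N[u]$, in transactions per second. The fits were measured for one target key, so the table illustrates the model and is not a measurement of a ledger with many keys.

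**Table I. Thresholds for fitted parameters from [2]**

| Target STP | $(\alpha,\beta)$ | Fast loss of memory below $\beta/(\alpha-1)$ | Long memory possible above $\beta\kappa_c$ |
|---|---|---|---|
| 0.4 | (5.94, 2.45) | 0.50 | 1.48 |
| 0.6 | (5.42, 2.84) | 0.64 | 1.94 |
| 0.8 | (7.71, 4.12) | 0.61 | 1.79 |
| 1.0 | (6.57, 3.82) | 0.69 | 2.03 |

The two thresholds differ by the factor $(\alpha/(\alpha-1))^\alpha$, which is below 3.03 for every fit in [2]. Theorems 1 and 2 therefore locate, within this factor, the load up to which all conflict graphs forget quickly. Both thresholds are far below the generation rate of 15 packets per second used in [2].

At fixed latency parameters, raising the STP raises the load. When $\alpha>1$, this can move a network of the kind in Theorem 2(ii) into the regime where its freshness depends on outages long past. When $\alpha\le1$, no increase of the STP can do so.

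## VI. Conclusion

In this paper, we have analyzed the AoI under MVCC with symmetric key conflicts, Poisson arrivals and independent Gamma latencies. For shape at most one, the ledger forgets its past at a rate independent of the graph and the load, and the violation probability can be estimated efficiently. For every larger shape, there is an explicit load above which freshness can retain the effect of a short outage for a very long time, and estimation at unrestricted load is NP-hard.

Two questions remain open. One is whether every conflict graph forgets quickly at loads between $1/(\alpha-1)$ and $\kappa_c$. The other is whether hardness already occurs at bounded load.
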